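\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Gradient Projection Methods\\ with a Fixed Duality-Gap Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Wang, Wang and Yang accept an approximate projection onto a convex set once it closes a fixed fraction $\gamma$ of a duality gap. We determine how many such projections smooth optimization needs. For convex objectives with $L$-Lipschitz gradient on the whole space, we give a feasible deterministic method with rate $O(1/k^2)$ that uses one inexact projection per iteration, for any fixed $\gamma>1/2$. Suppose the starting point is within distance $R$ of a solution and has error at most $LR^2$. Then, for every $\gamma\in(0,1]$, $N$ projections suffice for error $O(LR^2/(\gamma N)^2)$, or for squared optimality residual $O(R^2/(\gamma N)^4)$, with no logarithmic factor. Under strong convexity we obtain the accelerated linear rate. In high dimension these orders are optimal among randomized methods that return a feasible point and access the set only through worst-case inexact projections. For nonconvex objectives, the known residual bound $O(1/(\gamma N))$ is optimal among deterministic methods of this kind. Finally, on the cone of $n\times n$ positive semidefinite matrices, any fixed threshold $\gamma<1$ can be met with $O(n^3\log n)$ exact real operations, whatever the data.
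\end{abstract}

\noindent\textbf{Keywords:} inexact optimization, gradient projection methods, acceleration, oracle complexity, semidefinite cone.

\section{Introduction}

This paper concerns the amount of projection work needed to minimize a smooth function over a convex set. Gradient projection methods, with or without acceleration, project once per iteration. When the projection has no closed form it is computed by an inner solver, and the rule that stops this solver largely decides the total cost.

A convenient rule asks for a fixed fraction of the possible progress. Birgin, Mart\'inez and Raydan~\cite{BMR} require a fraction of the optimal decrease of the subproblem. The Inexact Gradient Projection Method (IGPM) of Zhang, Wang, Wang and Yang~\cite{ZWWY} replaces the unknown optimal value by a dual bound, so that the rule can be checked. Related rules for composite problems appear in~\cite{BLPP,LW}. A solver that contracts the subproblem error at a uniform rate achieves a fraction $\gamma$ of the decrease in a bounded number of steps, however close the outer method is to a solution. For nonconvex objectives, the average squared optimality residual of IGPM after $N$ projections is $O(1/(\gamma N))$~\cite{ZWWY}.

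Zhang et al.\ note that costly projections also limit Nesterov's optimal method, but they do not treat acceleration. Two questions therefore remain. Is a fixed threshold enough for the optimal convergence rates? And what is the best that any method can do with $N$ such projections?

The usual analyses of inexact acceleration ask for more than a fixed fraction. Absolute criteria~\cite{SLB,VSBV} drive the tolerance to zero. The relative criteria of~\cite{MS,BGK,BTB} compare the error with the squared step from the extrapolated point, which can be far smaller than the error of the warm start. With a linearly convergent inner solver, shrinking tolerances cost a logarithmic factor, as in Catalyst~\cite{LMH}; see~\cite{LiWang} for a recent near-optimal bound on the total work. RECAPP~\cite{CJJS} removes this factor from the accelerated proximal point method by using randomized unbiased estimates of the proximal point. In decentralized optimization over changing networks, a linear contraction stands in for the projection onto a fixed subspace, and optimal accelerated rates are known~\cite{ADOM,KGGR}. These last works are the closest to ours. For a different relaxation of the projection, the weak proximal oracle, Garber~\cite{Garber} proves lower bounds that are linear in the condition number.

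We answer both questions for arbitrary closed convex sets. The contributions are as follows.
\begin{itemize}
\item For objectives that are convex and Lipschitz differentiable on $\R^n$, we obtain the rate $O(1/k^2)$ with one inexact projection per iteration and any fixed $\gamma>1/2$. The method gives the newest gradient an extra weight and withdraws it at the next iteration, which makes the projection errors telescope. FISTA can diverge under the same test for every $\gamma<1$.

\item For every $\gamma\in(0,1]$ and initial error at most $LR^2$, a small error $\varepsilon$ is reached with $O(\gamma^{-1}\sqrt{LR^2/\varepsilon})$ projections. Under $\mu$-strong convexity, $O(\gamma^{-1}\sqrt{L/\mu}\,\log(\mu R^2/\varepsilon))$ projections suffice. We prove matching lower bounds in high dimension, the second for $L\ge2\mu$, and matching bounds for the residual. They hold for randomized methods with feasible output, even if the objective is a known quadratic and all dual certificates are used. In particular, $1/\gamma$ cannot be improved to $1/\sqrt\gamma$. For nonconvex objectives we show that IGPM is optimal among deterministic methods.

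\item On the semidefinite cone we meet the test with a number of arithmetic operations and square roots that depends only on the matrix size and on $\gamma<1$. No finite number of these operations computes the exact projection in general.
\end{itemize}

\subsection{Organization}
The termination test and the new method are described in \S\ref{s.alg}. Upper bounds are proved in \S\ref{s.ca} and lower bounds in \S\ref{s.lb}. The semidefinite cone is treated in \S\ref{s.psd}, and \S\ref{s.c} concludes.

\subsection{Notation}
The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. For a nonempty closed convex set $\Omega$, we write $\Pcal_\Omega$ for the projection and $\delta^*_\Omega(u)=\sup_{x\in\Omega}\la u,x\ra$ for the support function. The optimality residual of~\cite{ZWWY} is
\[
E(x;\alpha)=\|x-\Pcal_\Omega(x-\alpha\nabla f(x))\|^2 .
\]
For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite. We set $|V|=(V^2)^{1/2}$ and $V_+=(V+|V|)/2$.

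\section{Algorithm Description}\label{s.alg}

We consider
\begin{equation}\label{nlo}\tag{NLO}
f^*=\min_{x\in\Omega} f(x),
\end{equation}
where $\Omega\subseteq\R^n$ is closed and convex and $f$ is differentiable. A point $x_0\in\Omega$ is given, and $\Delta_0=f(x_0)-f^*$.

The problem of projecting a target $v$ onto $\Omega$ has primal and dual objectives
\[
p(z)=\tfrac12\|z-v\|^2,\qquad q(u)=\la u,v\ra-\tfrac12\|u\|^2-\delta^*_\Omega(u),
\]
with $q(u)\le p^*:=\min_\Omega p$. Given a reference point $x\in\Omega$, a threshold $\gamma\in(0,1]$ and a relaxation $\omega\ge0$, the test of~\cite{ZWWY} accepts a pair $(z,u)$ with $z\in\Omega$ if
\begin{equation}\label{crit}
\boxed{\;p(x)-p(z)+\omega\ \ge\ \gamma\,\big(p(x)-q(u)+\omega\big).\;}
\end{equation}
A \emph{$\gamma$-oracle} for $\Omega$ is a procedure that receives $(x,v)\in\Omega\times\R^n$ and returns $z\in\Omega$, $u$ and $\delta^*_\Omega(u)$ satisfying \eqref{crit} with $\omega=0$. Like a warm-started solver, it may remember earlier calls. Two observations will be used.
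\begin{itemize}
\item By weak duality, \eqref{crit} implies
\begin{equation}\label{primal}
p(z)-p^*\le(1-\gamma)\big(p(x)-p^*+\omega\big).
\end{equation}
Our upper bounds use only \eqref{primal}. Our lower bounds hold for oracles that satisfy \eqref{crit}.
\item Calls can be chained. If the target is kept and each answer becomes the next reference point, then $J$ calls multiply $p-p^*$ by at most $(1-\gamma)^J$.
\end{itemize}

The test cannot simply be inserted into a momentum method.

\begin{example}
FISTA~\cite{BT} with $L=1$ sets $y_1=x_0$ and $y_k=x_{k-1}+\frac{k-2}{k+1}(x_{k-1}-x_{k-2})$ for $k\ge2$, and then projects $v_k=y_k-\nabla f(y_k)$. Since $y_k$ is in general infeasible, take $x_{k-1}$ as the reference point.

Let $\gamma<1$, $\delta=\sqrt{1-\gamma}$, $\Omega=\R$, $f(x)=\delta x^2/(4+4\delta)$ and $x_0\ne0$. The answer $x_k=v_k+\delta(v_k-x_{k-1})$, $u=0$ satisfies \eqref{crit} with $\omega=0$, and gives $x_k=(1+\delta/2)y_k-\delta x_{k-1}$. We have $x_2\neq0$. For $k\ge3$, the matrices that map $(x_{k-1},x_{k-2})$ to $(x_k,x_{k-1})$ are invertible, and they converge to a matrix with eigenvalues $1\pm \mathrm{i}\sqrt{\delta/2}$. In a suitable norm they eventually expand every vector by a fixed factor greater than one. Hence the iterates are unbounded.
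\end{example}

We use instead the dual-averaging form of acceleration~\cite{N05,Tseng}, in which the target is $x_0$ minus a weighted sum of all past gradients. For $\gamma\in(1/2,1)$, set
\[
\sigma=\sqrt{\frac{1-\gamma}{\gamma}},\qquad \lambda=\frac{\sigma}{1-\sigma},\qquad
C_1=2(1+\lambda),\qquad C_2=\lambda(1+\lambda)^3(2+\lambda)^2 .
\]
With $L$ a Lipschitz constant of $\nabla f$, set
\[
\beta=\frac1{(C_1+C_2)L},\qquad a_k=\beta k,\qquad A_k=\frac{\beta k(k+1)}2,\qquad b_k=\lambda\beta(k+1+\lambda).
\]

\begin{algorithm}[ht]
\caption{Accelerated IGPM}\label{a.acc}
\begin{algorithmic}[1]
\STATE Given $x_0\in\Omega$, $\gamma\in(1/2,1)$ and $\omega_1,\omega_2,\ldots\ge0$, set $z_0=x_0$.
\FOR{$k=1,2,\ldots$}
\STATE Set $y_k=(A_{k-1}x_{k-1}+a_kz_{k-1})/A_k$ and $g_k=\nabla f(y_k)$.
\STATE Set $v_k=x_0-\sum_{i=1}^k a_ig_i-b_kg_k$.
\STATE Find $z_k\in\Omega$ satisfying \eqref{crit}, or only \eqref{primal}, with $(x,v,\omega)=(z_{k-1},v_k,\omega_k)$.
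\STATE Set $x_k=(A_{k-1}x_{k-1}+a_kz_k)/A_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

All of $x_k,y_k,z_k$ are feasible. The additional term is $b_kg_k$. It resembles the prediction step of optimistic online learning~\cite{RS}, but its role here is to cancel projection errors. Its weight is chosen so that
\begin{equation}\label{weights}
(1+\lambda)b_{k-1}=\lambda(a_k+b_k).
\end{equation}

\section{Convergence Analysis}\label{s.ca}

The following assumption is in force in this section.

\begin{assumption}\label{ass}
\textup{(i)} The function $f$ is convex on $\R^n$, and $\nabla f$ is $L$-Lipschitz on $\R^n$.
\textup{(ii)} Problem \eqref{nlo} has a solution $x^*$ with $\|x_0-x^*\|\le R$.
\end{assumption}

\subsection{Global convergence rate}

Let $\ell_k(z)=f(y_k)+\la g_k,z-y_k\ra$, and define
\[
\phi_k(z)=\tfrac12\|z-x_0\|^2+\sum_{i=1}^ka_i\ell_i(z),\qquad \psi_k=\phi_k+b_k\ell_k .
\]
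Up to an additive constant, $\psi_k$ is the objective of the $k$th projection subproblem. Write
\[
e_k=\psi_k(z_k)-\min_\Omega\psi_k,\qquad d_k=z_k-z_{k-1},\qquad \chi=\frac1{\sigma(1-\sigma)} .
\]
Note that $(1+\lambda)(1-\sigma)=1$ and $\chi=(1+\lambda)/\sigma=\lambda/\sigma^2$.

The first lemma is the main step. It shows that the errors enter the analysis only through the differences $e_k-e_{k-1}$.

\begin{lemma}\label{l.tel}
For $k\ge1$ and $x\in\Omega$,
\begin{equation}\label{near}
\psi_k(x)-\psi_k(z_k)\ge\frac{1-\sigma}2\|x-z_k\|^2-\frac{e_k}\sigma .
\end{equation}
For $k\ge2$,
\begin{equation}\label{tel}
\phi_{k-1}(z_k)-\phi_{k-1}(z_{k-1})\ge\tfrac12\|d_k\|^2+\chi(e_k-e_{k-1})-\lambda\omega_k+(1+\lambda)b_{k-1}\la g_k-g_{k-1},d_k\ra .
\end{equation}
\end{lemma}

\begin{proof}
The point $z_k+\sigma(x-z_k)$ is feasible, and the Hessian of $\psi_k$ is the identity. Therefore
\[
-e_k\le\psi_k(z_k+\sigma(x-z_k))-\psi_k(z_k)=\sigma\big(\psi_k(x)-\psi_k(z_k)\big)-\frac{\sigma(1-\sigma)}2\|x-z_k\|^2,
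\]
which is \eqref{near}.

We have $\psi_{k-1}=\phi_{k-1}+b_{k-1}\ell_{k-1}$ and $\psi_k=\phi_{k-1}+(a_k+b_k)\ell_k$. Hence \eqref{weights} gives the identity
\begin{equation}\label{ident}
\phi_{k-1}=(1+\lambda)\psi_{k-1}-\lambda\psi_k+(1+\lambda)b_{k-1}(\ell_k-\ell_{k-1}).
\end{equation}
We bound the change of each term from $z_{k-1}$ to $z_k$. By \eqref{near},
\[
(1+\lambda)\big(\psi_{k-1}(z_k)-\psi_{k-1}(z_{k-1})\big)\ge\tfrac12\|d_k\|^2-\chi e_{k-1}.
\]
Condition \eqref{primal} rearranges to $e_k\le\sigma^2(\psi_k(z_{k-1})-\psi_k(z_k)+\omega_k)$, so
\[
-\lambda\big(\psi_k(z_k)-\psi_k(z_{k-1})\big)\ge\chi e_k-\lambda\omega_k .
\]
The change of $\ell_k-\ell_{k-1}$ is $\la g_k-g_{k-1},d_k\ra$. Adding the three contributions proves \eqref{tel}.
\end{proof}

To absorb the last term of \eqref{tel}, we track the upper estimate
\[
F_k=\ell_k(x_k)+\frac{(1+\lambda)L}2\|x_k-y_k\|^2\ \ge\ f(x_k).
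\]

\begin{lemma}\label{l.tan}
Let $\ell$ be the linearization of $f$ at any point, and let $g$ be its gradient. Then, for $k\ge1$,
\[
\ell(x_k)\le F_k-\frac\sigma{2L}\|g-g_k\|^2 .
\]
\end{lemma}

\begin{proof}
Assumption~\ref{ass}(i) gives $\ell(y_k)\le f(y_k)-\frac1{2L}\|g-g_k\|^2$; see \cite[Theorem 2.1.5]{N04}. Thus
\[
\ell(x_k)-\ell_k(x_k)\le-\frac1{2L}\|g-g_k\|^2+\la g-g_k,x_k-y_k\ra .
\]
The inner product is at most $\frac{1-\sigma}{2L}\|g-g_k\|^2+\frac{(1+\lambda)L}2\|x_k-y_k\|^2$.
\end{proof}

\begin{theorem}\label{t.main}
Under Assumption~\ref{ass}, Algorithm~\ref{a.acc} satisfies, for all $k\ge1$,
\begin{equation}\label{rate}
f(x_k)-f^*\le\frac{C_\gamma}{k(k+1)}\Big(LR^2+2\lambda\Delta_0+2\lambda L\sum_{i=1}^k\omega_i\Big),
\qquad C_\gamma=\frac{(C_1+C_2)^2}{C_1+\sigma C_2}.
\end{equation}
\end{theorem}

\begin{proof}
The ratio $b_k^2/A_k$ decreases in $k$ and equals $\lambda^2(2+\lambda)^2\beta$ at $k=1$. Also $a_k^2/A_k\le2\beta$. Hence, for $k\ge1$,
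\begin{equation}\label{coef}
\frac{(1+\lambda)a_k^2}{A_k}\le\beta C_1,\qquad \frac{(1+\lambda)^2b_k^2}{\sigma A_k}\le\beta C_2 .
\end{equation}
Since $\ell_k$ is affine and $x_k-y_k=(a_k/A_k)d_k$,
\begin{equation}\label{AF}
A_kF_k\le A_{k-1}\ell_k(x_{k-1})+a_k\ell_k(z_k)+\tfrac12\beta LC_1\|d_k\|^2 .
\end{equation}

Define $\Phi_k=\phi_k(z_k)-\chi e_k-A_kF_k$. As $A_0=0$ and $\phi_1(z_1)=\frac12\|d_1\|^2+a_1\ell_1(z_1)$, inequality \eqref{AF} gives $\Phi_1\ge-\chi e_1$. For $k\ge2$, combine \eqref{tel}, \eqref{AF} and Lemma~\ref{l.tan} at index $k-1$ with $\ell=\ell_k$. With $h=g_k-g_{k-1}$, we obtain
\begin{align*}
\Phi_k-\Phi_{k-1}+\lambda\omega_k
&\ge\frac{1-\beta LC_1}2\|d_k\|^2+(1+\lambda)b_{k-1}\la h,d_k\ra+\frac{\sigma A_{k-1}}{2L}\|h\|^2\\
&\ge\frac{1-\beta L(C_1+C_2)}2\|d_k\|^2=0 .
\end{align*}
The second line follows by minimizing over $h$ and using \eqref{coef}. Consequently
\begin{equation}\label{Philow}
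\Phi_k\ge-\chi e_1-\lambda\sum_{i=2}^k\omega_i .
\end{equation}

Next we bound $\Phi_k$ from above. Let $g^*=\nabla f(x^*)$, so that $\la g^*,x-x^*\ra\ge0$ on $\Omega$. By \eqref{near} at $x=x^*$ and $\chi\ge1/\sigma$,
\begin{align*}
\phi_k(z_k)-\chi e_k&\le\phi_k(x^*)+b_k\la g_k-g^*,x^*-z_k\ra-\frac{1-\sigma}2\|x^*-z_k\|^2\\
&\le\tfrac12R^2+A_kf^*+\tfrac12(1+\lambda)b_k^2\|g_k-g^*\|^2 .
\end{align*}
The linearization of $f$ at $x^*$ is at least $f^*$ on $\Omega$, so Lemma~\ref{l.tan} gives $\|g_k-g^*\|^2\le\frac{2L}\sigma(F_k-f^*)$. By \eqref{coef}, the last term above is at most $(1-\sigma)\beta LC_2A_k(F_k-f^*)$. Therefore
\[
\Phi_k\le\tfrac12R^2-\beta L(C_1+\sigma C_2)A_k(F_k-f^*).
\]
Together with \eqref{Philow} and $f(x_k)\le F_k$, this yields
\begin{equation}\label{rate1}
f(x_k)-f^*\le\frac{C_\gamma L}{k(k+1)}\Big(R^2+2\chi e_1+2\lambda\sum_{i=2}^k\omega_i\Big).
\end{equation}

It remains to bound $e_1$. The weight $a_1+b_1=\beta(1+\lambda)^2$ is at most $1/L$. Hence $\psi_1\ge(a_1+b_1)f$, with equality at $x_0$, and
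\begin{equation}\label{first}
\psi_1(x_0)-\min_\Omega\psi_1\le\Delta_0/L .
\end{equation}
By \eqref{primal}, $e_1\le(1-\gamma)(\Delta_0/L+\omega_1)$. Since $\chi(1-\gamma)=\lambda\gamma\le\lambda$, inequality \eqref{rate1} implies \eqref{rate}.
\end{proof}

As $\gamma\to1$ we have $\lambda\to0$ and $C_\gamma\to2$, so \eqref{rate} tends to the classical bound $2LR^2/(k(k+1))$ for exact projections. For $\gamma=0.9$ we have $\sigma=1/3$, $\lambda=1/2$ and $C_\gamma<29$. With $\omega_k\equiv0$ this gives
\begin{equation}\label{rate09}
f(x_k)-f^*\le29\,(LR^2+\Delta_0)/k^2 .
\end{equation}

\subsection{Worst-case complexity analysis}

We now allow any threshold and count oracle calls. Part (iii) below combines Theorem~\ref{t.main} with recursive regularization~\cite{AZ,LOZ}.

\begin{theorem}\label{t.upper}
Let Assumption~\ref{ass} hold, and let $\gamma\in(0,1]$ and $N\ge1$. Each of the following bounds is attained at a point $\hat x\in\Omega$ by a deterministic method that makes at most $N$ calls to a $\gamma$-oracle and evaluates at most $\gamma N/3$ gradients. The methods use $L$, $\gamma$, $N$ and, in \textup{(ii)}, $\mu$. The constant $C$ is absolute.
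\begin{enumerate}
\item[(i)] $f(\hat x)-f^*\le C\,\big(LR^2+\exp(-\gamma N/2)\Delta_0\big)/(1+\gamma N)^2$.
\item[(ii)] If $f$ is $\mu$-strongly convex and $s=\lfloor\gamma N/(60\sqrt{L/\mu})\rfloor\ge1$, then $f(\hat x)-f^*\le2^{-s}\Delta_0$. If also $\Delta_0\le LR^2$, then $f(\hat x)-f^*\le2^{-s}\mu R^2$.
\item[(iii)] If $\Delta_0\le LR^2$, then $E(\hat x;1/L)\le CR^2/(1+\gamma N)^4$.
\end{enumerate}
\end{theorem}

\begin{proof}
Chaining $J=\lceil3/\gamma\rceil\le4/\gamma$ calls gives \eqref{primal} with threshold $0.9$ and $\omega=0$. We run Algorithm~\ref{a.acc} with that threshold, at a cost of one gradient and $J$ calls per iteration.

(i) If $\gamma N<8$, return $x_0$. Otherwise run $k=\lfloor N/(2J)\rfloor\ge1$ iterations and spend all remaining calls on the first subproblem. Then $k(k+1)\ge(\gamma N)^2/128$, and $e_1\le\exp(-\gamma N/2)\Delta_0/L$ by \eqref{first}. Apply \eqref{rate1}.

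(ii) Strong convexity gives $\|x_0-x^*\|^2\le2\Delta_0/\mu$. By \eqref{rate09}, a run of $\lceil14\sqrt{L/\mu}\rceil$ iterations halves the error. It uses at most $60\sqrt{L/\mu}/\gamma$ calls. Perform $s$ runs, each started at the output of the previous one. If $\Delta_0\le LR^2$, then \eqref{rate09} also shows that the first run ends with error at most $\mu R^2/2$.

(iii) An exact projected gradient step of size $1/L$ decreases $f$ by at least $\frac L2E(x;1/L)$. Thus
\begin{equation}\label{Egap}
E(x;1/L)\le2(f(x)-f^*)/L\qquad(x\in\Omega).
\end{equation}
Fix an integer $S\ge1$. Let $f_0=f$, $\bar x_0=x_0$, and for $s=1,\dots,S$ let
\[
\mu_s=4^{s-S}L,\qquad f_s=f_{s-1}+\frac{\mu_s}2\|\cdot-\bar x_{s-1}\|^2,\qquad \varepsilon_s=16^{1-s}\mu_1R^2 .
\]
Each $f_s$ is $\mu_s$-strongly convex with $3L$-Lipschitz gradient. We compute $\bar x_s\in\Omega$ with $f_s(\bar x_s)-\min_\Omega f_s\le\varepsilon_s$ as follows.

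The minimizer of $f_1$ on $\Omega$ is within distance $R$ of $x_0$, and the error of $x_0$ for $f_1$ is at most $LR^2$. So $O(2^S)$ iterations produce $\bar x_1$, by \eqref{rate09}. For $s\ge2$ we have $f_s\ge f_{s-1}$ with equality at $\bar x_{s-1}$, so the error of $\bar x_{s-1}$ for $f_s$ is at most $\varepsilon_{s-1}$. Four halvings as in (ii) produce $\bar x_s$ in $O(2^{S-s})$ iterations. The total is $O(2^S)$ iterations.

Strong convexity gives $\|\bar x_1-\bar x_0\|\le(1+\sqrt2)R$, and $\|\bar x_s-\bar x_{s-1}\|\le\sqrt{8\varepsilon_{s-1}/\mu_s}$ for $s\ge2$. Hence $\mu_s\|\bar x_s-\bar x_{s-1}\|=O(2^{-s}\mu_1R)$, and
\[
\|\nabla f_S(\bar x_S)-\nabla f(\bar x_S)\|\le\sum_{s=1}^S\mu_s\|\bar x_S-\bar x_{s-1}\|\le\frac43\sum_{s=1}^S\mu_s\|\bar x_s-\bar x_{s-1}\|=O(4^{-S}LR).
\]
By \eqref{Egap} applied to $f_S$, the residual of $f_S$ at $\bar x_S$ with step $1/(3L)$ is $O(16^{-S}R^2)$. Since $\Pcal_\Omega$ is nonexpansive, $E(\bar x_S;1/(3L))=O(16^{-S}R^2)$ as well. The function $\alpha\mapsto E(x;\alpha)/\alpha^2$ is nonincreasing~\cite[Lemma 2.2]{CM}, so the same order holds with step $1/L$. Take the largest $S$ that fits in $N$ calls. If none fits, then $\gamma N=O(1)$, and $x_0$ suffices by \eqref{Egap}.
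\end{proof}

The theorem applies to any feasible inner solver that contracts $p-p^*$ by a fixed factor. For instance, let $\Omega$ be a polytope with diameter $D$ and pyramidal width $w$. By \cite[Theorem 1]{LJ}, an away-step Frank--Wolfe step on $p$ with exact line search is of one of two kinds. It either drops an active vertex without increasing $p$, or adds at most one vertex and multiplies $p-p^*$ by at most $1-w^2/(4D^2)$.

Start at a vertex that minimizes the linearization of $f$ at some feasible point, so that $\Delta_0\le LD^2/2$. Carry the active set from one subproblem to the next. Then at most half of all steps are drops. Part (i) gives error $\varepsilon\le LD^2$ with $O(\sqrt{LD^2/\varepsilon})$ gradients and $O((D/w)^2\sqrt{LD^2/\varepsilon})$ linear minimizations.

\section{Lower Complexity Bounds}\label{s.lb}

In this section a \emph{method} knows $f$ completely and knows that $x_0=0\in\Omega$. It learns about $\Omega$ only through $N$ calls to a $\gamma$-oracle, and then outputs $\hat x$. Its queries and output are measurable functions of earlier answers and, if it is randomized, of a random seed. A run is \emph{invalid} if a reference point or the output lies outside $\Omega$.

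We split the classical chain quadratic~\cite{NY,N04} between the objective and the set, in the spirit of~\cite{AS,WS}. We take about $1/\gamma$ independent chains and let the oracle advance only one per call. The difficulty is that the dual certificate must bound the possible progress in all the other chains without revealing their next links.

Put
\[
m=\Big\lfloor\frac{1+1/\gamma}2\Big\rfloor,\qquad T=\Big\lfloor\frac{2N}m\Big\rfloor+1 .
\]
Then $2m-1\le1/\gamma<3m$, and so
\begin{equation}\label{mT}
T\le6\gamma N+1,\qquad N/T<m/2 .
\end{equation}
A \emph{cell} is a pair $c=(j,i)$, where $j\in\{1,\dots,m\}$ is a chain and $i\in\{1,\dots,T\}$ is a position. A vector $x\in\R^{2mT\nu}$ has two blocks $x'_c,x''_c\in\R^\nu$ in each cell. We fix a unit vector $\xi_0\in\R^\nu$ and a scale $\tau>0$, and use the convention $x''_{j,0}=\tau\xi_0$.

\subsection{Convex objectives}

For orthogonal $\nu\times\nu$ matrices $U_c$, define
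\begin{equation}\label{hardset}
\Omega=\{x: x''_c=U_cx'_c\text{ for every cell }c\},\qquad \xi_{j,1}=\xi_0,\qquad \xi_{j,i+1}=U_{j,i}\xi_{j,i}.
\end{equation}

\begin{lemma}\label{l.hide}
Let $\eta>0$, and let $\nu$ be large enough in terms of $m$, $N$ and $\eta$. For every randomized method there are a set \eqref{hardset} and a $\gamma$-oracle for it such that the following holds with probability at least $0.9$. For at least $m/2$ chains $j$, there is $s\in\{1,\dots,T\}$ with
\[
|\la\hat x''_{j,s},\xi_{j,s+1}\ra|\le\eta\|\hat x''_{j,s}\| .
\]
\end{lemma}

\begin{proof}
Draw the $U_c$ independently from the Haar distribution. The oracle will access them only by observing products $U_ca$ and $U_c^{\top}b$. Let $\Vcal_c$ be the span of all vectors $a$ and $U_c^\top b$ that have occurred so far. The observations determine $\Vcal_c$ and the restriction of $U_c$ to it. Conditionally on the seed and the observations, the restrictions of the $U_c$ to $\Vcal_c^\perp$ are independent, uniformly distributed isometries onto $(U_c\Vcal_c)^\perp$. This follows from the invariance of Haar measure, by induction on the observations.

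\emph{The oracle.} Each chain has a counter $s_j$, initially $1$, and the vector $\xi_{j,s_j}$ is known to the oracle. If $s_j\le T$, we call $(j,s_j)$ a \emph{front cell}. On input $(x,v)$, the oracle sets $w=v-x$ and performs these steps in order.
\begin{enumerate}
\item In every cell, observe $U_c^\top w''_c$ and set $h_c=w'_c+U_c^\top w''_c$.
\item In every front cell, let $\hat\xi_c$ be $\xi_c-\Pcal_{\Vcal_c}\xi_c$ scaled to unit length, or zero if this vector vanishes. Set $\alpha_c=\la h_c,\hat\xi_c\ra$. Let $c^*$ be the first front cell that maximizes $|\alpha_c|$. Set $r_c=\alpha_c\hat\xi_c$ in the other front cells, and $r_c=0$ in all remaining cells.
\item In every cell $c\ne c^*$, observe $U_c(h_c-r_c)$.
\item Observe $U_{c^*}\xi_{c^*}$ and increase the counter of that chain by one. Then observe $U_{c^*}h_{c^*}$.
\item Let $d$ have blocks $\frac12\big(h_c-r_c,\,U_c(h_c-r_c)\big)$, and let $r$ have blocks $(r_c,0)$. Return $z=x+d$, $u=w-r-d$ and the support value $0$.
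\end{enumerate}
By \eqref{mT}, more than half of the chains have a front cell throughout the $N$ calls.

\emph{The answers pass the test.} We have $d=\Pcal_\Omega(w-r)$. Hence $u\in\Omega^\perp$ and $\delta^*_\Omega(u)=0$. Also $\la d,r\ra=0$ by the choice of the $\alpha_c$. For $x\in\Omega$ it follows that $z\in\Omega$ and
\[
p(x)-p(z)=\tfrac12\|d\|^2,\qquad p(x)-q(u)=\tfrac12\|w-u\|^2=\tfrac12\|d\|^2+\tfrac12\|r\|^2 .
\]
The cell $c^*$ gives $\|d\|^2\ge\alpha_{c^*}^2/2$, while $\|r\|^2\le(m-1)\alpha_{c^*}^2$. Thus \eqref{crit} holds with threshold $1/(2m-1)\ge\gamma$.

\emph{The next link stays hidden.} We always have $\dim\Vcal_c\le3N$. Put $\zeta=1/(\nu-3N)$. If chain $j$ has front cell $c$, let $\pi_j=\|\Pcal_{\Vcal_c}\xi_c\|^2$; otherwise let $\pi_j=0$. Given the observations, $U_c\xi_c$ is the sum of a known vector of squared norm $\pi_j$ and a uniform vector of squared norm $1-\pi_j$ in $(U_c\Vcal_c)^\perp$. Hence, for any subspace $\mathcal W$ determined by the seed and the observations,
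\begin{equation}\label{hidden}
\mathbb E\big[\|\Pcal_{\mathcal W}U_c\xi_c\|^2\ \big|\ \text{seed, observations}\big]\le\pi_j+\zeta\dim\mathcal W .
\end{equation}

Initially $\pi_j=0$. Step 1 either leaves $\Vcal_c$ unchanged or adds a uniform direction of $\Vcal_c^\perp$, so it raises $\pi_j$ by at most $\zeta$ in expectation. Step 3 does not change $\pi_j$. Indeed, in a front cell $c\neq c^*$, the vector $h_c-r_c$ is orthogonal to $\xi_c-\Pcal_{\Vcal_c}\xi_c$. If step 4 moves chain $j$ to a new front cell, apply \eqref{hidden} with $\mathcal W$ equal to the space $\Vcal$ of that cell. The expected increase is at most $3N\zeta$.

After $N$ calls, therefore, $\mathbb E\pi_j\le N(3N+1)\zeta$. Apply \eqref{hidden} once more in each final front cell, with $\mathcal W=\operatorname{span}\{\hat x''_c\}$. By Markov's inequality, the asserted bound holds in all final front cells except with probability $m(3N^2+N+1)\zeta/\eta^2$. This is at most $0.1$ for large $\nu$. By Fubini's theorem, some fixed choice of the $U_c$ does at least as well.
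\end{proof}

\begin{theorem}\label{t.lower}
Let $\gamma\in(0,1]$, $N\ge1$, $R>0$ and $0\le\mu<L$. In sufficiently high dimension there is a quadratic $f$ with $\mu I\preceq\nabla^2f\preceq LI$ that has the following property. For every randomized method there are a subspace $\Omega$, with $\|x^*\|=R$ and $\Delta_0\le LR^2/2$, and a $\gamma$-oracle such that, with probability at least $0.9$, the run is invalid or
\begin{align*}
f(\hat x)-f^*&\ge\frac{LR^2}{64(6\gamma N+1)^2}\quad\text{and}\quad E(\hat x;1/L)\ge\frac{R^2}{512(6\gamma N+1)^4}&&\text{if }\mu=0,\\
f(\hat x)-f^*&\ge\frac{\mu R^2}{16}\exp\Big(-\frac{4(6\gamma N+1)}{\sqrt{L/\mu-1}}\Big)&&\text{if }\mu>0 .
\end{align*}
\end{theorem}

\begin{proof}
Use the sets \eqref{hardset} and the objective
\[
f(x)=\frac{L-\mu}4\sum_{j=1}^m\sum_{i=1}^T\|x'_{j,i}-x''_{j,i-1}\|^2+\frac\mu2\|x\|^2 .
\]
The terms of the double sum involve disjoint blocks, which gives the Hessian bounds. For $x\in\Omega$, let $t_{j,i}=\la x'_{j,i},\xi_{j,i}\ra=\la x''_{j,i},\xi_{j,i+1}\ra$. Then
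\[
f(x)\ge\sum_{j=1}^mH(t_{j,1},\dots,t_{j,T}),\qquad H(t)=\frac{L-\mu}4\sum_{i=1}^T(t_i-t_{i-1})^2+\mu\sum_{i=1}^Tt_i^2,\quad t_0=\tau,
\]
with equality when $x'_c=t_c\xi_c$ in all cells.

Define $\theta\ge0$ by $\sinh^2(\theta/2)=\mu/(L-\mu)$. The optimality conditions for $H$ are $t_{i-1}+t_{i+1}=2t_i\cosh\theta$, with $t_{T+1}=t_T$. Their solution is
\[
t_i^*=\tau\,\frac{\cosh(\theta(T+\frac12-i))}{\cosh(\theta(T+\frac12))}\ \ge\ \tau\exp(-\theta i).
\]
Thus $f^*=mH(t^*)$ and $\|x^*\|^2=2m\sum_{i=1}^T(t_i^*)^2$. Choose $\tau$ so that $\|x^*\|=R$; it does not depend on $\nu$ or on the $U_c$. Since $\nabla f(x^*)\perp\Omega$, we have $\Delta_0\le LR^2/2$.

We first show that the bounds hold at every $x\in\Omega$ such that
\begin{equation}\label{lag}
\text{at least $m/2$ chains $j$ have an index $s\in\{1,\dots,T\}$ with } t_{j,s}\le t_s^*/2 .
\end{equation}

Let $\mu=0$. Then $t_i^*=\tau$, $f^*=0$ and $R^2=2mT\tau^2$. Each chain in \eqref{lag} has $H\ge L\tau^2/(16T)$ by Cauchy--Schwarz, so $f(x)\ge LR^2/(64T^2)$. The two blocks of $x-x^*$ in a cell have equal norm. Summing the differences along each chain therefore gives $\|x-x^*\|^2\le8T^2f(x)/L$. By convexity, and because $\Omega$ is a subspace,
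\[
f(x)\le\|\Pcal_\Omega\nabla f(x)\|\,\|x-x^*\|=L\sqrt{E(x;1/L)}\,\|x-x^*\| .
\]
Hence $E(x;1/L)\ge f(x)/(8LT^2)\ge R^2/(512T^4)$.

Let $\mu>0$ and $M=\sqrt{\mu(L-\mu)}$. Since $\theta\le2/\sqrt{L/\mu-1}$,
\[
\frac{\mu R^2}{2m}\le H(t^*)=\frac{L-\mu}4\tau(\tau-t_1^*)\le\frac{L-\mu}4\tau^2\theta\le\frac{M\tau^2}2 .
\]
For a chain in \eqref{lag}, put $\delta_i=t_i-t_i^*$, with $\delta_0=0$. Let $a^2=\sum_i(\delta_i-\delta_{i-1})^2$ and $b^2=\sum_i\delta_i^2$, with $a,b\ge0$. Then $\delta_s^2=\sum_{i\le s}(\delta_i^2-\delta_{i-1}^2)\le2ab$, so
\[
H(t)-H(t^*)=\frac{L-\mu}4a^2+\mu b^2\ge Mab\ge\frac{M\tau^2}8\exp(-2\theta T)\ge\frac{\mu R^2}{8m}\exp(-2\theta T).
\]
Summing over the chains gives $f(x)-f^*\ge\frac{\mu R^2}{16}\exp(-2\theta T)$. In both cases, \eqref{mT} yields the stated bounds.

Now let $\hat x\in\Omega$. The origin satisfies \eqref{lag}. So if $f(\hat x)>f(0)$, the bound on the error holds, and for $\mu=0$ the residual bound follows from it as above. If $f(\hat x)\le f(0)$, the double sum in $f(\hat x)$ is at most $m\tau^2$, and every block of $\hat x$ has norm at most $\tau(1+\sqrt{mT})$. In that case the event of Lemma~\ref{l.hide}, with $\eta=\exp(-\theta T)/(2+2\sqrt{mT})$, implies \eqref{lag}.
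\end{proof}

Theorems~\ref{t.upper} and~\ref{t.lower} determine the dimension-free complexity when $\Delta_0\le LR^2$. For $\varepsilon$ below a small absolute multiple of $LR^2$ and of $\mu R^2$, respectively, the numbers of calls are
\[
\Theta\Big(\frac1\gamma\sqrt{\frac{LR^2}\varepsilon}\Big)\quad\text{(convex)},\qquad
\Theta\Big(\frac1\gamma\sqrt{\frac L\mu}\,\log\frac{\mu R^2}\varepsilon\Big)\quad\text{(strongly convex, $L\ge2\mu$)}.
\]

\subsection{Nonconvex objectives and large initial errors}

Consider IGPM with step $1/L$ and $\omega_k\equiv0$ on a possibly nonconvex problem. It is shown in~\cite{ZWWY} that the observed subproblem decreases sum to at most $\Delta_0/L$, and that each is at least $\frac\gamma2E(x_k;1/L)$. After $N$ calls, the iterate with the smallest decrease thus has residual at most $2\Delta_0/(L\gamma N)$.

Part (i) below matches this bound when $\gamma N\ge1$. For exact projections, a lower bound of this order in $N$ with a known quadratic objective appears in~\cite{Barrier}. Part (ii) shows that the term with $\Delta_0$ cannot be dropped from Theorem~\ref{t.upper}(i) when $\gamma<1$.

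\begin{theorem}\label{t.det}
Let $\gamma\in(0,1]$, $N\ge1$ and $L,R,\Delta>0$. In sufficiently high dimension there are objectives $f$ with the following properties. For every deterministic method there are a compact convex set $\Omega$, with $\Delta_0=\Delta$, and a $\gamma$-oracle such that the run is invalid or, respectively,
\begin{enumerate}
\item[(i)] $E(\hat x;1/L)\ge\Delta/\big(16L(6\gamma N+1)\big)$, where $f$ is a quadratic with $L$-Lipschitz gradient;
\item[(ii)] $f(\hat x)-f^*\ge(1-\gamma)^N\Delta$, where $f$ is linear and has a minimizer on $\Omega$ of norm $R$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $f(x)=-L\sum_{j,i}\la x''_{j,i-1},x'_{j,i}\ra$ and
\[
\Omega=\{x:\ (x'_{j,i},x''_{j,i})=t_{j,i}(\xi_{j,i},\xi_{j,i+1}),\ \ 0\le t_{j,i}\le\tau\}.
\]
Here $\xi_{j,1}=\xi_0$. Each other $\xi_{j,i}$ is a unit vector, chosen when first needed to be orthogonal to all blocks of all vectors submitted so far. Those still undefined at the end are also chosen orthogonal to the blocks of $\hat x$. This is possible if $\nu>2mT(2N+1)$. On $\Omega$ we have $f=-L\sum t_{j,i-1}t_{j,i}$ with $t_{j,0}=\tau$. Thus $\Delta_0=LmT\tau^2$, which fixes $\tau$.

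Keep counters $s_j$ as before, so that exactly $\xi_{j,1},\dots,\xi_{j,s_j}$ are defined. In a valid run, the reference point and the output vanish in every cell $(j,i)$ with $i\ge s_j$, because $\xi_{j,i+1}$ will be orthogonal to their blocks. Both $p$ and $q$ are sums over cells.

In a cell with $i<s_j$, the oracle returns the exact primal-dual pair. In a cell with $i>s_j$, it returns $z_c=0$ and $u_c=v_c$, which is also exact by the later choice of vectors. In a front cell, put $\alpha_c=\la v'_c,\xi_c\ra$ and $\bar t_c=\Pcal_{[0,\tau]}(\alpha_c/2)$. The optimal decrease in that cell is
\[
D_c=\alpha_c\bar t_c-\bar t_c^{\,2}\ \ge\ \alpha_c\bar t_c/2 .
\]
The oracle picks a front cell $c^*$ with the largest $D_c$, defines the next vector of that chain, answers exactly there, and increases the counter. In every other front cell it returns $z_c=0$ and $u_c=v_c-(2\bar t_c\xi_c,0)$. The support value of this block is $\bar t_c(\alpha_c-2\bar t_c)$. Such a cell contributes nothing to $p(x)-p(z)$, and contributes
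\[
2\bar t_c^{\,2}+\bar t_c(\alpha_c-2\bar t_c)=\alpha_c\bar t_c\le2D_{c^*}
\]
to $p(x)-q(u)$. The exactly solved cells contribute the same amount, at least $D_{c^*}$, to both quantities. Hence \eqref{crit} holds with threshold $1/(2m-1)\ge\gamma$.

By \eqref{mT}, the output of a valid run has $t_{j,T}=0$ in at least $m/2$ chains. In each of them, let $i$ be the first index with $t_{j,i}<\tau/2$. A projected gradient step of size $1/L$ replaces $t_{j,i}$ by
\[
\min\{\tau,\ t_{j,i}+(t_{j,i-1}+t_{j,i+1})/2\}\ \ge\ t_{j,i}+\tau/4,
\]
where $t_{j,T+1}=0$. Therefore $E(\hat x;1/L)\ge\frac m2\cdot2(\tau/4)^2=\Delta/(16LT)$.

(ii) Work in $\R^\nu$. Let $\tau=R/\sqrt2$ and $f(x)=-\Delta\la\xi_0,x\ra/\tau$. Let $K$ be the segment from $0$ to $\tau\xi_0$, and let $K_i=(1-(1-\gamma)^i)K$. With $\bar z=\Pcal_Kv$, the oracle returns $z=x+\gamma(\bar z-x)$, $u=v-\bar z$ and $\delta^*_K(u)$. If $x\in K_i$, then $z\in K_{i+1}$.

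Stop after $i$ calls if the next reference point is outside $K_i$, or if $i=N$. Choose a unit vector $\xi$ orthogonal to $\xi_0$ and to every submitted vector, including the output if there is one. Let $\Omega$ be the convex hull of $K_i$ and $\tau(\xi_0+\xi)$. On $\xi^\perp$ the support functions of $\Omega$ and $K$ agree. So in every call $q(u)=p(\bar z)$, and \eqref{crit} holds by convexity of $p$. Finally, $f^*=-\Delta$ and $\Omega\cap\xi^\perp=K_i$. A valid run therefore has $i=N$ and $\hat x\in K_N$, which gives the bound.
\end{proof}

\section{Inexact Projections onto the Semidefinite Cone}\label{s.psd}

Let $\Omega$ be the cone of positive semidefinite $n\times n$ matrices, with $n\ge2$. Then $\Pcal_\Omega V=V_+$. We count arithmetic operations, comparisons and square roots on real numbers.

The exact projection cannot in general be computed in finitely many such operations. The integer matrix
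\[
V=\begin{pmatrix}-1&1&0\\1&0&1\\0&1&0\end{pmatrix}
\]
has characteristic polynomial $t^3+t^2-2t-1$. Hence $\tr V_+=2\cos(2\pi/7)$, which is not constructible. Approximate eigendecompositions have a cost that depends on the accuracy, although only weakly~\cite{PC}. We show that the test \eqref{crit} has a bounded cost, however close the reference point is to the projection.

The solver is Newton's method for the matrix square root of $V^2$~\cite{Higham}, started from the reference point. It needs a shift, which we compute by symmetric elimination with a pivot rule in the style of~\cite{BP}.

\begin{lemma}\label{l.shift}
Let $G$ be symmetric and $\rho^*=\max\{0,-\lambda_{\min}(G)\}$. A number $\rho\in[\rho^*,2\rho^*]$ can be computed with $O(n^3\log n)$ operations.
\end{lemma}

\begin{proof}
Apply symmetric Gaussian elimination to $G$. Let $B$ be the current Schur complement and $b=\max_{i,j}|B_{ij}|$. While $b>0$ and some diagonal entry is at least $b/2$, pivot on that entry. All multipliers have modulus at most $2$. If the process ends with $B$ empty or zero, then $G\succeq0$, and we take $\rho=0$.

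Otherwise all diagonal entries of $B$ are below $b/2$. Either one of them equals $-b$, or an off-diagonal entry has modulus $b$. In both cases some unit vector $y$ with at most two nonzero entries has $y^\top By\le-b/2$. Back substitution extends $y$ to a vector $w$ with $w^\top Gw=y^\top By$, and each new entry at most triples the $\ell_1$ norm. Hence $\rho^*\ge b/(4\cdot9^n)$. Also $\rho^*\le nb$, because $G$ is the sum of a positive semidefinite matrix and $B$ padded with zeros.

The elimination decides semidefiniteness in $O(n^3)$ operations. Binary search over $O(n)$ numbers of the form $2^{-i}nb$ now finds the smallest such number $\rho$ with $G+\rho I\succeq0$.
\end{proof}

\begin{algorithm}[ht]
\caption{Inexact projection onto the semidefinite cone}\label{a.psd}
\begin{algorithmic}[1]
\STATE Given a reference point $X\succeq0$, a symmetric target $V$ and $\gamma\in(0,1)$.
\STATE Compute $\rho$ by Lemma~\ref{l.shift} for $G=X-V$. Set $Y_0=2X-V+2\rho I$ and $j=0$.
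\REPEAT
\STATE On the range of $Y_0$, solve $Y_jY_{j+1}+Y_{j+1}Y_j=Y_j^2+V^2$ for $Y_{j+1}$; extend it by zero.
\STATE Set $Z=(V+Y_{j+1})/2$, $U=(V-Y_{j+1})/2$ and $j\leftarrow j+1$.
\UNTIL $(Z,U)$ satisfies \eqref{crit} with $\omega=0$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t.psd}
For every input, Algorithm~\ref{a.psd} returns $Z\succeq0$ and $U\preceq0$ satisfying \eqref{crit} after at most $1+\lceil\log_2(17n/\sqrt{1-\gamma})\rceil$ steps. It uses $O\big(n^3\log\frac n{1-\gamma}\big)$ exact real operations.
\end{theorem}

\begin{proof}
Let $\delta=\|X-V_+\|$, so that $p(X)-p^*\ge\delta^2/2$. Since $X-V\succeq X-V_+\succeq-\delta I$, we have $\rho\le2\delta$. Hence
\[
\tr(Y_0-|V|)=2\tr(X-V_+)+2n\rho\le6n\delta .
\]
By construction $Y_0\succeq\pm V$. This implies $\ker Y_0\subseteq\ker V$, so we may restrict $V$ and the $Y_j$ to the range of $Y_0$ and assume $Y_0\succ0$.

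If $Y_j\succ0$, the Lyapunov equation has a positive definite right-hand side and a unique solution $Y_{j+1}\succ0$. The equation can be rewritten as
\begin{equation}\label{newton}
Y_{j+1}^2-V^2=(Y_{j+1}-Y_j)^2 .
\end{equation}
The square root is operator monotone, so $Y_{j+1}\succeq|V|$. Thus $Z\succeq0$, $U\preceq0$ and $\delta^*_\Omega(U)=0$. Since $Z+U=V$, identity \eqref{newton} gives
\begin{equation}\label{psdgap}
p(Z)-q(U)=-\la Z,U\ra=\tfrac14\|Y_{j+1}-Y_j\|^2 .
\end{equation}

Multiplying the Lyapunov equation by $Y_j^{-1}$ and taking traces yields
\[
2\tr Y_{j+1}=\tr Y_j+\tr(Y_j^{-1}V^2).
\]
From $Y_0\succeq\pm V$ we get $VY_0^{-1}V\preceq Y_0$, so $\tr Y_1\le\tr Y_0$. For $j\ge1$, the relation $Y_j\succeq|V|$ gives $|V|Y_j^{-1}|V|\preceq|V|$, so $\tr(Y_j-|V|)$ is at least halved at each step. The norm of a positive semidefinite matrix is at most its trace. Therefore
\[
\big\|Y_j-|V|\big\|\le12n\delta\,2^{-j}\qquad(j\ge1),
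\]
and the gap \eqref{psdgap} is at most $144n^2\delta^24^{-j}$. Once $2^j\ge17n/\sqrt{1-\gamma}$,
\[
p(Z)-q(U)\le(1-\gamma)\delta^2/2\le(1-\gamma)\big(p(X)-q(U)\big),
\]
which is \eqref{crit}.

It remains to solve each Lyapunov equation in $O(n^3)$ operations. Householder reflections bring it to the form $QW+WQ=B$ with $Q$ tridiagonal. Its $i$th column reads
\[
(Q+Q_{ii}I)w_i+Q_{i-1,i}w_{i-1}+Q_{i+1,i}w_{i+1}=b_i .
\]
These equations decouple over the unreduced diagonal blocks of $Q$. In a block of size $s$, the first $s-1$ equations express each column as an affine function of the first, at cost $O(n^2)$ per column. The last equation is then a linear system whose matrix is a polynomial of degree $s$ in $Q$. It is nonsingular because the Lyapunov solution is unique, and banded elimination solves it in $O(ns^2)$ operations. The total is $O(n^3)$.
\end{proof}

Under Assumption~\ref{ass}, Algorithms~\ref{a.acc} and~\ref{a.psd} with $\gamma=0.9$ thus attain the rate \eqref{rate09} on the semidefinite cone. Every iteration costs one gradient and $O(n^3\log n)$ operations, independently of the accuracy already reached. This is a statement about exact arithmetic; we make no claim about bit complexity or rounding errors.

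\section{Conclusions}\label{s.c}

A fixed duality-gap threshold is enough for optimal convergence. For smooth convex objectives with initial error at most $LR^2$, $N$ projections with threshold $\gamma$ are worth a constant multiple of $\gamma N$ exact projections in the high-dimensional worst case. The same holds for deterministic methods on nonconvex objectives, where IGPM is already optimal. The convex upper bounds rest on the identity \eqref{ident}, through which the decrease made in each subproblem pays for the error left in it.

Our accelerated analysis needs convexity and smoothness on the whole space, although it evaluates gradients only at feasible points. Whether smoothness on $\Omega$ suffices is left open, as is a nonconvex lower bound for randomized methods. The methods have not been tested numerically.

\end{document}
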